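# Is Deeper Better even when Shallow is Useless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach and Shalev-Shwartz conjectured that gradient-based training of a deep network must fail on any distribution for which shallow networks are exponentially close to chance. Their evidence was the "fine" Cantor distribution. We show that this distribution is itself a counterexample. A fully connected ReLU network with He initialization learns it in polynomial time by minibatch SGD on the hinge loss, with learning rates and weight decay fixed in advance for each layer and step. The result needs no complexity assumption. The same schedule learns a rich family of Cantor sets with unknown geometry, under every approximation curve. Its cost depends on the relative width of the gaps in the fractal, and we prove that statistical query algorithms cannot avoid this dependence.

## 1 Introduction

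Depth separation theorems exhibit functions that only deep networks express efficiently. They do not say whether training can find these functions. Malach and Shalev-Shwartz [12] studied this question on fractal distributions. They proved that when the examples lie at the finest level of a Cantor set, shallow networks barely beat random guessing, and a randomly initialized deep network has vanishing population gradient. They conjectured that the first property always causes gradient-based algorithms to fail. If so, depth could improve on a shallow predictor, but could never help where no shallow predictor has an advantage.

We disprove this conjecture, using the architecture, the loss and the hard distribution of [12]. On the fine Cantor distribution with $n$ levels, every network of polynomial width and depth $o(n/\log n)$ has error at least $\frac12-2^{-\Omega(n)}$. We prove that SGD on a He-initialized network of depth $O(n)$ reaches error $\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ neurons, examples and steps. Every gradient is a minibatch gradient of the loss at the output of the network, and all learning rates lie in $[0,2]$.

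Learning is possible because a gradient carries more than correlations with the label. It also depends on where the inputs lie, and the inputs of a fractal distribution have structure at every scale. Our proof exploits this through two mechanisms:

1. When a random ReLU network has zero output, one gradient step with full weight decay turns each hidden layer into an absolute value.
2. SGD can move these folds into the gaps of the Cantor set one at a time. Each new level improves the accuracy of all earlier folds by a constant factor, so polynomially many examples give exponential precision.

The guarantee does not depend on the approximation curve, the quantity that [12] proposed as a predictor of success. It therefore also gives a learning guarantee for coarse distributions, which were learned only experimentally in [12]. It does depend on the relative width of the gaps, and we complement it with a statistical query lower bound in that parameter.

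Our schedule is designed for the proof. It treats layers differently, some of its learning rates are exponentially small, and its polynomials have large degree. We do not claim that default training succeeds, and we do not settle the conjecture restricted to a single learning rate shared by all layers.

## 2 Related Work

Repeated folding is the standard way to obtain exponentially many linear regions from depth [14, 18]. Deep representations of fractals appear in [8, 12]. Hanin and Rolnick [9] showed that random networks have far fewer regions, and observed that this persists during training. Our result gives a setting in which SGD provably takes a random network from one linear region on $[0,1]$ to exponentially many.

The closest work on the conjecture is by Malach, Yehudai, Shalev-Shwartz and Shamir [13]. They prove a version of it for population gradient descent with the hinge loss, for uniform inputs in fixed dimension and under a smoothness condition near the initialization. They point out that SGD is much harder to treat. Abbe and Sandon [1] show that SGD can emulate any efficient learner, but their architecture and initial weights encode that learner. Ours is a fully connected network with independent Gaussian weights.

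Several works prove that training benefits from depth. Safran and Lee [17] separate depth three from depth two. Ren, Wang and Lee [16] separate logarithmic depth from constant depth, using layerwise coordinate descent and a lower bound for regular activations and bounded spectral norms. Other guarantees for deep hierarchies appear in [2, 6, 15]. These hierarchies are climbed from a simple function of the input that already carries information about the labels. On the fine Cantor distribution, no shallow function has a non-negligible advantage.

We borrow several ideas. A first step with full weight decay, taken from a network with zero output, is used for two-layer networks in [3, 5, 7]. The principle that training later layers can improve earlier ones is the backward feature correction of Allen-Zhu and Li [2]. The use of the input distribution to avoid hardness appears in [7], where single coordinates correlate with the label. Our lower bound follows the second-moment method for statistical queries [4, 11].

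## 3 Preliminaries

A network of depth $t$ and width $k$ maps $x\in\mathbb R$ to $f(x)$ by

$$\mathbf x^{(0)}=x,\qquad \mathbf x^{(l)}=\sigma\big(W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)}\big)\in\mathbb R^k\quad(1\le l<t),\qquad f(x)=W^{(t)}\mathbf x^{(t-1)}+b,$$

where $\sigma(z)=\max(z,0)$. The class of these functions is $\mathcal H_{k,t}$. We write $L_{\mathcal D}(f)=\mathbb P_{\mathcal D}[\operatorname{sign}f(x)\ne y]$, with $\operatorname{sign}0=1$, and $L_{\mathcal D}(\mathcal H_{k,t})$ for its infimum over the class. *He initialization* [10] draws the weights independently from $\mathcal N(0,2/\text{fan-in})$ and sets all biases to zero.

At step $s$, SGD draws a fresh i.i.d. minibatch and forms the average $\hat{\mathcal L}$ of the hinge loss $\max\{0,1-yf(x)\}$. Each weight matrix and each bias vector $\Theta$ is updated by

$$\Theta\leftarrow(1-\lambda_{s,\Theta})\,\Theta-\eta_{s,\Theta}\nabla_\Theta\hat{\mathcal L}.$$

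A **schedule** is the list of batch sizes, rates $\eta_{s,\Theta}\ge0$ and decays $\lambda_{s,\Theta}\in[0,1]$. It is fixed before the weights and the data are drawn. We take $\sigma'(0)=0$. An example contributes to the gradient when $yf(x)<1$, and we then call it *active*. Arithmetic is exact.

We allow Cantor sets whose ratios vary between levels. Fix positive radii $R_0=\frac12,R_1,\dots,R_n$ with $g_j:=R_j-2R_{j+1}>0$ for $j<n$. Let $C_0=[0,1]$. To form $C_{j+1}$, remove from each interval of $C_j$ its central open gap of length $2g_j$. Thus $C_j$ consists of $2^j$ intervals of radius $R_j$.

A **Cantor distribution** is specified by the radii, a margin $\gamma\in[0,R_n)$ and a probability vector $(p_1,\dots,p_n)$. Its labels are balanced.

- A positive example is uniform on the points within $g_n:=R_n-\gamma$ of the center of an interval of $C_n$.
- A negative example is uniform on $C_{j-1}\setminus C_j$, where $j$ is drawn with probability $p_j$.

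The *approximation curve* is $P(j)=\frac12+\frac12\sum_{i\le j}p_i$. The distribution is **fine** if $p_n=1$.

The learner knows only the rough scale of each level. For $1/K\le\rho\le1/2$, we call the distribution **$(\rho,K)$-regular** if

$$R_j\le\rho^j\quad\text{and}\quad g_j\ge\rho^j/K\qquad(0\le j\le n).$$

The middle-third distributions of [12] have $R_j=3^{-j}/2$. They are $(\frac13,6)$-regular for every approximation curve and every $\gamma\le3^{-n}/3$.

## 4 Expressivity and Approximation

We first record the depth separation of [12] in the form that we need. Put $a_0=\frac12$ and $a_j=R_{j-1}-R_j$, and define

$$\zeta_0=x-a_0,\qquad \zeta_j=|\zeta_{j-1}|-a_j.\tag{1}$$

Each absolute value folds the two halves of the remaining Cantor set onto each other.

**Theorem 1.** *Every Cantor distribution has $L_{\mathcal D}(\mathcal H_{k,t})=0$ for $k\ge2$ and $t\ge n+2$. If $\mathcal D$ is fine, then for all $k$ and $t$,*

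$$L_{\mathcal D}(\mathcal H_{k,t})\ge\tfrac12-(k+1)^{t-1}2^{1-n}.$$

**Proof.** We have $|\zeta_j|\le R_j$ exactly when $g_{j-1}\le|\zeta_{j-1}|\le R_{j-1}$. By induction, this is equivalent to $x\in C_j$. So $R_n-|\zeta_n|$ has zero error, and it uses $n+1$ hidden layers of width two. Additional layers can pass $|\zeta_n|$ on unchanged.

A hidden layer splits each linear piece into at most $k+1$ pieces. Hence $\operatorname{sign}f$ changes at most $2(k+1)^{t-1}$ times. In a fine distribution, each of the $2^{n-1}$ intervals of $C_{n-1}$ carries mass $2^{-n}$ of each label. Every such interval on which the sign is constant contributes $2^{-n}$ to the error. ∎

## 5 Optimization Analysis

### 5.1 Success of Optimization

Our main theorem shows that SGD finds the folds in (1).

**Theorem 2.** *There is an absolute constant $C_\star$ with the following property. Let $n\ge1$, $1/K\le\rho\le1/2$ and $\epsilon\in(0,\frac12)$. Put*

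$$N=\lceil C_\star nK/\epsilon\rceil,\qquad t=3n+12,\qquad k=N^{64}.$$

*There is an explicit schedule, depending only on $n,\rho,K,\epsilon$, with at most $N^{17}$ steps, batch sizes at most $k$ and rates in $[0,2]$, such that the following holds. For every $(\rho,K)$-regular Cantor distribution $\mathcal D$ with $n$ levels, SGD on a He-initialized network of depth $t$ and width $k$ ends with*

$$L_{\mathcal D}(f)\le\epsilon$$

*with probability at least $\frac12-\epsilon$.*

The factor $\frac12$ is the probability that one designated training example is positive, and restarts remove it. The proof is in Appendix A. We outline it here.

*Creating the folds.* With zero biases, the network is linear on $[0,1]$, say $f(x)=cx$. Let $\mathbf h_l$ be the output of layer $l$ at $x=1$. Let $\boldsymbol\delta_l$ be the gradient of $f$ with respect to the pre-activations of that layer. Homogeneity gives $\langle\mathbf h_l,\boldsymbol\delta_l\rangle=c$ in every layer.

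A step with full weight decay makes each $W^{(l)}$ proportional to $-\boldsymbol\delta_l\mathbf h_{l-1}^\top$. Layer $l$ then acts on a scalar $w$ as

$$\langle\mathbf h_l,\sigma(-\boldsymbol\delta_lw)\rangle=\tfrac12\langle\mathbf h_l,|\boldsymbol\delta_l|\rangle\,|w|-\tfrac c2\,w.$$

So we first train the single number $c$ to be exponentially small. This makes all the layers symmetric folds at once, to exponential precision, although their weights are random.

*Placing the folds.* Suppose the first $j$ folds lie in the correct gaps, with position errors $e_0,\dots,e_{j-1}$. On a positive example, the input to the next fold is $\zeta_j+e_j+\sum_{i<j}\tau_ie_i$, where the $\tau_i$ are independent random signs. The loss is essentially the expected absolute value of this input.

Its gradient never pushes an earlier error away from zero, but it can vanish when the new fold lies in a gap. We therefore use weight decay to sweep the new fold slowly across the data. This shrinks all earlier errors to a small fraction of the current scale. SGD then brings the new fold to the edge of the central gap, and one more decay step moves it inside. After rescaling, every level has the same cost. ∎

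Conjecture 1 of [12] concerns distributions that are realizable in $\mathcal H_{k,t}$ and for which $L_{\mathcal D}(\mathcal H_{k,t'})$ is exponentially close to $\frac12$ at small depths $t'$. It asserts that on such distributions, every gradient-based algorithm that trains a network in $\mathcal H_{k,t}$ fails with high probability. The next corollary refutes it.

**Corollary 1.** *Let $\mathcal D$ be the fine middle-third distribution with $n$ levels and $\gamma\le3^{-n}/3$, and let $\epsilon\le\frac14$. For $t=3n+12$ and some $k=\mathrm{poly}(n,1/\epsilon)$:*

1. *$L_{\mathcal D}(\mathcal H_{k,t})=0$.*
2. *$L_{\mathcal D}(\mathcal H_{k,t'})\ge\frac12-2^{1-n/2}$ for every $t'\le n/(2\log_2(k+1))$.*
3. *SGD on a He-initialized network in $\mathcal H_{k,t}$ reaches error at most $\epsilon$ in $\mathrm{poly}(n,1/\epsilon)$ time, with probability at least $\frac14$.*
4. *The best of $O(\log\frac1\delta)$ runs, chosen on $O(\epsilon^{-2}\log\frac1\delta)$ validation examples, has error at most $2\epsilon$ with probability at least $1-\delta$.*

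**Proof.** The first two items follow from Theorem 1. The third is Theorem 2 with $(\rho,K)=(\frac13,6)$. The fourth follows from independence of the runs and Hoeffding's inequality. ∎

This is consistent with Theorem 5 of [12], which bounds the population gradient at a different random initialization. Our network meets the same obstacle: after its first step, which only rescales the output layer, the population gradient is exactly zero with high probability. A step on one example then moves the output bias to a corner of the hinge. There the loss is no longer linear in $yf(x)$, and its gradient responds to the input distribution.

### 5.2 Hardness without Gaps

The next theorem answers two questions about Theorem 2. It shows that the target cannot be stored in the schedule, and that narrow gaps are a real obstacle. A *statistical query* with tolerance $\tau$ specifies a function $F(x,y)\in[-1,1]$ and receives a value within $\tau$ of $\mathbb E_{\mathcal D}F$.

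**Theorem 3.** *Let $16n\le K\le2^{n/20}$. There is a random $(\frac12,K)$-regular fine Cantor distribution $\mathcal D$ such that:*

1. *Every fixed $h:[0,1]\to[-1,1]$ satisfies $\mathbb E\big[(\mathbb E_{\mathcal D}[yh(x)])^2\big]\le3\cdot2^{-n/5}$.*
2. *For every algorithm making $Q$ statistical queries of tolerance $9n/K$, there are valid answers under which its error is below $\frac12-\frac nK$ with probability at most $3(Q+1)2^{-n/10}$.*

The proof is in Appendix B. Take $K=16n$. By the first item, no list of $2^{o(n)}$ predictors chosen in advance contains one with inverse-polynomial advantage on a typical $\mathcal D$. Yet one schedule learns every distribution in the family in polynomial time, so the geometry is learned from the examples.

Theorem 2 shows that resources polynomial in $K$ suffice, whatever the approximation curve. By the second item, a statistical query learner needs inverse tolerance $\Omega(K/n)$ or exponentially many queries. Fine distributions all share one approximation curve, but they range from easy to hard as their gaps close.

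**Open question.** Can a He-initialized fully connected network learn a distribution with strong depth separation when all its parameters share one learning rate at each step?

## A Proof of Theorem 2

The schedule has four phases, and we state each one just before its analysis. Batches have size $k$ unless we specify a single example. All unlisted rates and decays are zero. Put

$$r_j=\rho^j,\qquad \xi=N^{-2n-200},\qquad \xi'=N^{-n-200},\qquad \Delta=\frac{\epsilon}{100K}.$$

Constants in $O(\cdot)$ are absolute, and $C_\star$ is large compared with them. In particular, $t\le N$, $4^t\xi\le\xi'$ and $r_n\ge N^{-n}$. We write $X\approx Y$ for $X=Y(1+O(N^{-14}))$.

"With high probability" means with failure probability $O(N^{-20})$. For example, by Hoeffding's inequality, the average of an $O(1)$-bounded quantity over a fresh batch is within $O(k^{-1/4})=O(N^{-16})$ of its mean with high probability. We use fewer than $N^{19}$ such events. They all hold except with probability $O(1/N)\le\epsilon$, and the lemmas about training are stated on this event.

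We write $\mathbb P_\pm$ and $\mathbb E_\pm$ for conditioning on the label. Let $G_j=g_j+\gamma$ for $j<n$, and $G_n=0$.

**Lemma 1.**

1. *Given either label, $x$ has mean $\frac12$ and density at most $K(2\rho)^{-n}$.*
2. *Under $\mathbb P_+$, the signs of $\zeta_0,\dots,\zeta_{j-1}$ are independent, uniform and independent of $\zeta_j$. Moreover, $\zeta_j$ is symmetric and $G_j\le|\zeta_j|\le R_j$.*
3. *For $0<w\le1$, we have $\mathbb P_+[G_j\le\zeta_j\le G_j+wr_j]\ge w/4$.*
4. *Given either label, $|\zeta_n|$ has density at most $K/r_n$.*

**Proof.** Both classes are symmetric about $\frac12$. Each is a mixture of uniform distributions on sets of length $2^{j+1}g_j\ge(2\rho)^n/K$. This gives item 1.

The signs in item 2 index the intervals of $C_j$, and $\pm\zeta_j$ is the displacement from the center of the interval. All these intervals carry equal, symmetric copies of the positive distribution. This gives item 2.

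For item 3, measure lengths in units of $r_j$. If $j=n$, then $\zeta_n$ is uniform on $[-g_n,g_n]$ with $g_n\le1$, and the claim follows. Let $j<n$. In the law of $\zeta_j$, the interval of level $j+m$ just to the right of the central gap has mass $2^{-m}$ and length at most $2^{1-m}$. Its positive examples begin at $G_j$. Take the least $m\ge1$ with $2^{1-m}\le w$, so that $2^{-m}\ge w/4$. If $j+m\le n$, we are done. Otherwise use the interval of level $n$, which has mass at least $w/4$, spread uniformly with density at least $\frac12$.

For item 4, $|\zeta_n|$ is uniform on $[0,g_n]$ under $\mathbb P_+$. On $C_i\setminus C_{i+1}$, equation (1) gives $|\zeta_n|-R_n=g_i-|\zeta_i|$, which is uniform on $(0,g_i]$. ∎

While the hidden biases are zero, $f(x)=b+cx$ on $[0,1]$, and all $x>0$ share one activation pattern. As in Section 5.1, let $\mathbf h_l$ be the output of hidden layer $l$ at $x=1$, and let $\boldsymbol\delta_l$ be the gradient of $f$ with respect to its pre-activations. Homogeneity gives

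$$\langle\mathbf h_l,\boldsymbol\delta_l\rangle=c\qquad(1\le l<t).\tag{2}$$

**Phase 1.** Apply decay $1-1/N$ to $W^{(t)}$. Then, for $\alpha=\frac16,\frac1{12},\frac1{24},\dots$, ending with the first $\alpha\le\xi/2$, run $N$ rounds of the following two steps:

- Use a single example, with rate $1$ on $b$.
- Use rate $4\alpha/k$ on $W^{(t)}$ and decay $1$ on $b$.

**Lemma 2.** *After Phase 1, all biases are zero and $|c|\le\xi$. For each hidden layer, up to factors $1+O(N^{-15})$,*

$$\|\boldsymbol\delta_l\|=\frac1N,\qquad\langle\mathbf h_l,|\boldsymbol\delta_l|\rangle=\frac2\pi N^{31},\qquad\sum_{i:\,\delta_{l,i}<0}h_{l,i}^2=\frac k2.$$

*Also, $\|W^{(l)}\|_{\rm op}\le4$ for $l\ge2$, and every hidden pre-activation at $x=1$ has absolute value at least $N^{-85}$.*

**Proof.** *The forward pass.* There are independent standard Gaussian vectors $\boldsymbol\chi_l$ with $\mathbf h_1=\sqrt2\,\sigma(\boldsymbol\chi_1)$ and $\mathbf h_l=\sqrt{2/k}\,\|\mathbf h_{l-1}\|\,\sigma(\boldsymbol\chi_l)$. By Bernstein's inequality, each layer contributes a relative error $O(N^{-16})$. So $\|\mathbf h_l\|^2=k(1+O(N^{-15}))$ with high probability.

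Each pre-activation is conditionally Gaussian with variance close to $2$. A union bound over at most $N^{65}$ units gives the last claim. The standard bound for Gaussian matrices gives $\|W^{(l)}\|_{\rm op}\le4$ for $2\le l<t$.

*The slope.* After the first decay, $c$ is conditionally Gaussian with variance close to $2/N^2$. So $|c|\le\frac12$ with high probability.

Consider a round that starts with $b=0$ and $|c|<1$. The single example is active, so $b$ becomes its label $y$. In the next step, examples with label $-y$ are active, and those with label $y$ are active exactly when $yc<0$. By Lemma 1(1),

$$c\leftarrow c-\alpha y\,\mathbf 1[yc\ge0]+O(N^{-15}\alpha).$$

Each round has $yc\ge0$ with conditional probability at least $\frac12$. With high probability, this happens at least twice in $N$ rounds. Apart from the error term, such a round replaces $|c|$ by $\big||c|-\alpha\big|$, and the other rounds leave it unchanged. So if $|c|\le3\alpha$ at the start of the $N$ rounds, then $|c|<1$ throughout and $|c|\le3\alpha/2$ at the end. Induction over $\alpha$ gives $|c|\le\xi$.

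*The backward pass.* Let $P_l$ be the orthogonal projection onto $\mathbf h_l^\perp$. All gradient updates of the output weights were parallel to $\mathbf h_{t-1}$. If their initial value was $\mathbf w$, they now equal

$$P_{t-1}\mathbf w/N+c\,\mathbf h_{t-1}/\|\mathbf h_{t-1}\|^2,$$

which has norm at most $4$. Dropping the second term changes each $\boldsymbol\delta_l$ by at most $4^t\xi\le\xi'$. We first analyze the network without that term.

Condition on all $\boldsymbol\chi_l$. The matrices $W^{(l)}P_{l-1}$, for $2\le l<t$, are then independent Gaussian matrices restricted to $\mathbf h_{l-1}^\perp$. By (2) with $c=0$, the vector $W^{(l)\top}\boldsymbol\delta_l$ is orthogonal to $\mathbf h_{l-1}$. Under the conditioning, $\boldsymbol\delta_l$ depends only on later layers. Hence there are standard Gaussian vectors $\boldsymbol\psi_l$, independent of each other and of the $\boldsymbol\chi_l$, with

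$$\boldsymbol\delta_l=\sqrt{2/k}\;s_l\,\mathbf 1[\boldsymbol\chi_l>0]\odot P_l\boldsymbol\psi_l,\qquad s_{t-1}=1/N,\quad s_l=\|\boldsymbol\delta_{l+1}\|\ \ (l<t-1).$$

With high probability, every entry of $P_l\boldsymbol\psi_l-\boldsymbol\psi_l$ has absolute value at most $k^{-1/4}$. With high probability, the coordinate averages of

$$\mathbf 1[\chi>0]\,\psi^2,\qquad\sigma(\chi)\,|\psi|,\qquad\sigma(\chi)^2\,\mathbf 1[\psi<\pm2k^{-1/4}]$$

are also within $O(k^{-1/4})$ of $\frac12$, $\frac1\pi$ and $\frac14$. The three estimates follow by downward induction on $l$. They remain valid when the dropped term is restored. For the third estimate, the thresholds $\pm2k^{-1/4}$ cover all resulting sign changes. ∎

Next we create the folds. For $0\le j\le n$, layer $2j+1$ will shift its input and layer $2j+2$ will fold it. We call these *shift layer $j$* and *fold layer $j$*. Layer $2n+3$ serves temporarily as fold layer $n+1$. The last $n+8$ hidden layers amplify the output. Define

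$$\bar\kappa_0=2N,\qquad\bar\kappa_j=Nr_j\ \ (1\le j\le n),\qquad\bar\kappa_{n+1}=4N,\qquad\bar M=N^{13}/r_n.$$

Set $\bar A_1=4\xi$ and $\bar A_l=1$ for $2\le l\le2n+3$. For the remaining hidden layers, set $\bar A_l=(\bar M/\xi)^{1/(n+8)}\le N^{24}$. Let $\eta_l=4\pi\bar A_lN^{-31}$ for $l<t$, and $\eta_t=1$. A step of *speed* $\alpha$ on a shift layer means rate $64\xi^2\alpha/(k\bar M)$ on its bias.

**Phase 2.** Take three steps.

- **(A)** Use a single example, with rate $2$ on $b$. For $0\le j\le n+1$, use rate $\eta_l\xi\bar\kappa_j$ on the bias of fold layer $j$, where $l$ is the index of that layer.
- **(B)** Use decay $1$ and rate $\eta_l$ on every $W^{(l)}$, and decay $1$ on $b$.
- **(C)** Use speed $\bar\kappa_j$ on shift layer $j$ for $1\le j\le n$, and decay $1$ on the bias of layer $2n+3$.

From now on, assume that the example in step (A) is positive. This has probability $\frac12$.

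**Lemma 3.** *After Phase 2, the network on $[0,1]$ has the form*

$$f=b-Mq_{n+1},\qquad q_0=x,\qquad u_j=q_j+\beta_j-\kappa_j,\qquad q_{j+1}=|u_j|+\mu_ju_j.\tag{3}$$

*Here $b=0$, $M\approx\bar M$, $|\mu_j|\le\xi'$, $\kappa_j\approx\bar\kappa_j$, $\beta_0=0$, and $\beta_j\approx\bar\kappa_j$ for $j\ge1$. As long as all $\beta_j$ stay nonnegative, the following operations preserve this form:*

1. *Decay $\lambda$ on the bias of shift layer $j$ multiplies $\beta_j$ by $1-\lambda$.*
2. *Decay $\lambda$ on the bias of fold layer $j$ multiplies $\kappa_j$ by $1-\lambda$.*
3. *A step of speed $\alpha$ on shift layer $j$ changes $\beta_j$ by an amount $\approx-\alpha\frac2M\,\partial\hat{\mathcal L}/\partial\beta_j$.*

**Proof.** *Step (A).* This step sets $b=2$ and gives fold layer $j$ the bias $\eta_l\xi\bar\kappa_j\boldsymbol\delta_l$, of norm at most $\xi$. The new hidden biases change every hidden vector, and the output, by at most $4^t\xi\le\xi'$. So $f>1$ on $[0,1]$, and exactly the negative examples are active in step (B).

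*Step (B).* By Lemma 1(1), with high probability every example of this step has $x\ge N^{-n-85}$. Its pre-activations before step (A) had absolute value at least $N^{-n-170}>\xi'$. Its activation pattern is therefore unchanged, and its backward vectors are exactly the $\boldsymbol\delta_l$. The step gives

$$W^{(l)}=-\eta_l\boldsymbol\delta_l\mathbf v_{l-1}^\top\quad(l<t),\qquad W^{(t)}=-\mathbf v_{t-1}^\top,\qquad\text{where }\ \mathbf v_l=\frac1k\sum_{i:\,y_i=-1}\mathbf x_i^{(l)}.$$

The vectors $\mathbf v_l$ are nonnegative. The scalar $v_0$ equals $\frac14+O(N^{-16})$, and $\|\mathbf v_l-v_0\mathbf h_l\|\le\xi'$.

In the new network, put $z_l=\langle\mathbf v_l,\mathbf x^{(l)}\rangle\ge0$. The pre-activation of layer $l$ is $-\eta_l\boldsymbol\delta_lw$, where $w=z_{l-1}-\xi\bar\kappa_j$ in fold layer $j$ and $w=z_{l-1}$ elsewhere. Thus

$$z_l=A_l\big(|w|+\mu^{(l)}w\big),\qquad A_l=\frac{\eta_l}2\langle\mathbf v_l,|\boldsymbol\delta_l|\rangle,\qquad\mu^{(l)}=-\frac{\langle\mathbf v_l,\boldsymbol\delta_l\rangle}{\langle\mathbf v_l,|\boldsymbol\delta_l|\rangle}.$$

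Lemma 2 and (2) give $A_l=\bar A_l(1+O(N^{-15}))$ and $|\mu^{(l)}|\le\xi'$. Outside the fold layers we have $w\ge0$, and we absorb the factor $1+\mu^{(l)}$ into $A_l$.

Let $\Pi_l=v_0A_1\cdots A_l$. Then $\Pi_l\approx\xi$ for $1\le l\le2n+3$, and $\Pi_{t-1}\approx\bar M$. The variables $q_j=z_{2j}/\Pi_{2j}$ obey the recursion in (3), with $\beta_j=0$, $\mu_j=\mu^{(2j+2)}$ and $\kappa_j=\xi\bar\kappa_j/\Pi_{2j+1}\approx\bar\kappa_j$.

*The operations.* Let $l=2j+1$. Obtain $\mathbf v_l^-$ from $\mathbf v_l$ by setting to zero the coordinates with $\delta_{l,i}\ge0$. By Lemma 2, $\|\mathbf v_l^-\|^2\approx k/32$.

Suppose the bias of layer $l$ is $s\mathbf v_l^-$ with $s\ge0$. Except at finitely many $x$, we have $z_{l-1}>0$, and exactly the units with $\delta_{l,i}<0$ are on. So $z_l=A_lz_{l-1}+s\|\mathbf v_l^-\|^2$, which is (3) with $\beta_j=s\|\mathbf v_l^-\|^2/\Pi_l$.

Almost surely, the gradient with respect to this bias is $\Pi_l^{-1}(\partial\hat{\mathcal L}/\partial\beta_j)\mathbf v_l^-$. The bias therefore remains a multiple of $\mathbf v_l^-$. Rate $\eta$ changes $\beta_j$ by $-\eta\|\mathbf v_l^-\|^2\Pi_l^{-2}\,\partial\hat{\mathcal L}/\partial\beta_j$, which gives item 3. Items 1 and 2 hold because $\beta_j$ and $\kappa_j$ are linear in the respective biases.

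*Step (C).* Before this step, $u_0<0$ and $q_1=2N+O(1)$. Since $\sum_{j=1}^n\bar\kappa_j\le N$, we have $u_1,\dots,u_n>0$ and $q_{n+1}\le3N$. The temporary fold lies at some $\kappa_{n+1}\approx4N$, so

$$f=-M'(\kappa_{n+1}-q_{n+1})<-1\qquad\text{with }M'\approx\bar M.$$

Exactly the positive examples are active, and $\partial\hat{\mathcal L}/\partial\beta_j\approx-\bar M/2$ for $1\le j\le n$. The step therefore sets $\beta_j\approx\bar\kappa_j$. It also erases the temporary bias, after which layer $2n+3$ is linear and $f=-Mq_{n+1}$ with $M\approx\bar M$. ∎

Define the position errors

$$e_j=a_j+\beta_j-\kappa_j,\qquad\text{so that}\qquad u_j=q_j-a_j+e_j.$$

If all $e_j$ and $\mu_j$ were zero, we would have $u_j=\zeta_j$.

**Phase 3.** For $j=0,1,\dots,n$, run the following stage.

- **(a)** If $j\ge1$, take $N^{16}$ steps with speed $N^{-10}r_j$ on shift layers $0,\dots,j-1$ and decay $N^{-16}$ on the bias of shift layer $j$.
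- **(b)** Take $N^4$ steps with speed $N^{-2}r_j$ on shift layer $j$.
- **(c)** If $j<n$, apply decay $r_j/(K\bar\kappa_j)$ once to the bias of fold layer $j$.

Within stage $j$, write

$$\tau_i=\prod_{m=i}^{j-1}\operatorname{sign}\zeta_m,\qquad S=\sum_{i<j}\tau_ie_i,\qquad U=\zeta_j+e_j+S,\qquad d=N^{-11}r_j,\qquad\nu=N^{-11}.$$

Thus $\tau_j=1$. By Lemma 1(2), under $\mathbb P_+$ the signs $\tau_0,\dots,\tau_{j-1}$ are independent, uniform and independent of $\zeta_j$.

**Lemma 4.** *Suppose that at a step of stage $j$, the network has the form (3), $|e_j|\le3Nr_j$, and*

$$\sum_{m\le i}|e_m|\le G_i-\frac{r_i}{4K}\qquad\text{for all }i<j.\tag{4}$$

*Then there is a function $\varphi(x)\in[-1,1]$, equal to $\operatorname{sign}U$ on positive examples with $|U|>d$, such that a step of speed $\alpha$ on shift layer $i\le j$ gives*

$$e_i\leftarrow e_i-\alpha\big(\mathbb E_+[\tau_i\varphi]+\mathrm{err}_i\big),\qquad|\mathrm{err}_i|\le\nu.$$

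**Proof.** All $u_i$ are $O(N)$. So setting every $\mu_i$ to zero changes each $u_i$ by at most $O(nN\xi')\le N^{-100}r_n$.

Consider a positive example. Since $|\zeta_i|\ge G_i$, condition (4) and induction give $\operatorname{sign}u_i=\operatorname{sign}\zeta_i$ for $i<j$. Hence $|u_j-U|\le N^{-100}r_n$.

The layers with $i>j$ have not changed since Phase 2, so $\sum_{i>j}|\beta_i-\kappa_i|=O(N^{-13}r_j)$. If $|U|>d$, all of $u_{j+1},\dots,u_n$ are therefore positive. The function $\varphi=\prod_{i=j}^n\operatorname{sign}u_i$ has the stated property, and

$$\frac{\partial q_{n+1}}{\partial\beta_i}=\prod_{m=i}^n(\operatorname{sign}u_m+\mu_m)=\tau_i\varphi+O(n\xi').$$

Since $b=0$, every positive example is active, with loss $1+Mq_{n+1}$. A negative example is active only if $q_{n+1}<1/M$. The function $q_{n+1}\ge0$ has at most $2^{n+1}$ linear pieces, each with slope at least $\frac12$ in absolute value. By Lemma 1(1), the active negative examples have probability at most

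$$K(2\rho)^{-n}\cdot2^{n+1}\cdot\frac2M=\frac{4K}{Mr_n}=O(N^{-12}).$$

So $\frac2M\,\partial\hat{\mathcal L}/\partial\beta_i=\mathbb E_+[\tau_i\varphi]+O(N^{-12})$ with high probability. Now apply Lemma 3(3). ∎

The next inequality turns the random signs into a restoring force.

**Lemma 5.** *Let $Y$ and $Z$ be bounded independent random variables, with $Z$ symmetric. Let $\varphi\in[-1,1]$ equal $\operatorname{sign}(Y+Z)$ whenever $|Y+Z|>d$. Then*

$$\mathbb E[Z\varphi]\ge\mathbb E\big[|Z|\,\mathbf 1[|Z|>|Y|+d]\big]-\mathbb E\big[|Z|\,\mathbf 1[|Z|\le d]\big].$$

**Proof.** Condition on $Y$ and on $|Z|=z$. Let $\varphi_\pm$ be the conditional means of $\varphi$ given $Z=\pm z$. The conditional mean of $Z\varphi$ is $z(\varphi_+-\varphi_-)/2$, which is always at least $-z$. If $z>d$, then $Y+z>d$ or $Y-z<-d$. In that case $\varphi_+=1$ or $\varphi_-=-1$, so the mean is nonnegative. If $z>|Y|+d$, both equalities hold and the mean is $z$. ∎

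**Lemma 6.** *The form (3) is preserved throughout Phase 3. At the end of stage $j$,*

$$\|(e_0,\dots,e_{j-1})\|_2\le\frac{r_j}N,\qquad|e_j|\le\begin{cases}G_j-r_j/(2K)&\text{if }j<n,\\2\Delta r_n&\text{if }j=n.\end{cases}$$

**Proof.** We use induction on $j$ and measure lengths in units of $r_j$. Then $d=N^{-11}$, $G_j\le R_j\le1$, and $2\le r_{j-1}\le K$ when $j\ge1$.

*In part (a), the earlier folds stay in their gaps.* Here $\alpha=N^{-10}$. Initially $e_j=a_j+O(N^{-13})\ge R_j$, because $a_j-R_j=g_{j-1}\ge1/K$. The decay lowers $e_j$ by at most $2N^{-15}$ per step. It multiplies $\beta_j\approx N$ by a total factor below $0.4$, so $e_j$ ends in $[-2N,-2]$.

Fix $i<j$, and suppose (4) holds at the current step. Lemma 5 with $Z=\tau_ie_i$ and $Y=U-Z$ shows that $e_i\,\mathbb E_+[\tau_i\varphi]\ge0$ when $|e_i|>d$. By Lemma 4, the new value of $|e_i|$ is at most $\max\{|e_i|,d+\alpha\}+\alpha\nu$. So, while (4) holds, $|e_i|$ exceeds its value at the start of the stage by at most

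$$d+\alpha+N^{16}\alpha\nu\le1/N.$$

By the induction hypothesis, the left side of (4) is then at most $2nr_{j-1}/N$ for $i<j-1$. For $i=j-1$, it is at most $G_{j-1}-r_{j-1}/(2K)+2nr_{j-1}/N$. Since $G_i\ge r_i/K$, condition (4) holds at the next step, and hence throughout.

The shifts also stay nonnegative. Decay preserves $\beta_j\ge0$. For $i<j$, we have $\beta_i=\kappa_i+e_i-a_i$ with $\kappa_i\ge Nr_i/2$, $|e_i|\le r_i$ and $a_i\le Kr_i$.

*In part (a), the earlier errors shrink.* Let $V=\|(e_0,\dots,e_{j-1})\|_2$. The bounds above give $V\le3K\le N$ throughout. Put

$$\Psi=\mathbb E_+\big[|S|\,\mathbf 1[|S|>|\zeta_j+e_j|+d]\big]\ge0.$$

Lemma 5 with $Z=S$ gives $\mathbb E_+[S\varphi]\ge\Psi-d$. By Lemma 4,

$$V_{\rm new}^2\le V^2-2\alpha\Psi+\big(2\alpha d+2\alpha\nu N^2+4\alpha^2N\big).\tag{5}$$

Over all $N^{16}$ steps, the terms in parentheses sum to at most $8N^{-3}$.

Suppose that $V\ge1/(2N)$ at every step. Since $\mathbb E_+S^2=V^2$ and $\mathbb E_+S^4\le3V^4$, Hölder's inequality gives $\mathbb E_+|S|\ge V/\sqrt3$. By independence of $S$ and $\zeta_j$,

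$$\Psi\ge\Big(\frac V{\sqrt3}-\frac1{10N}-d\Big)\,\mathbb P_+\Big[|\zeta_j+e_j|\le\frac1{10N}\Big]\ge\frac1{6N}\,\mathbb P_+\Big[|\zeta_j+e_j|\le\frac1{10N}\Big].$$

For each fixed $\zeta\in[-R_j,R_j]$, the sequence $\zeta+e_j$ descends from a nonnegative value to at most $-1$, in steps of at most $2N^{-15}$. It therefore spends at least $N^{14}/30$ steps in $[-1/(10N),0]$. Summing over the steps gives $\sum\Psi\ge N^{13}/180$.

By (5), the final value of $V^2$ is then at most $N^2-N^3/90+8N^{-3}<0$, a contradiction. So $V<1/(2N)$ at some step. Applying (5) from that step on gives $V\le1/N$ at the end of part (a).

*Part (b) finds the edge of the gap.* Here $\alpha=N^{-2}$, and only $e_j$ changes. It starts in $[-3N,-2]$. This also holds for $j=0$, where $e_0=\frac12-\kappa_0$. We have $|S|+d\le\sqrt n/N+d<\Delta/2$. Each step moves $e_j$ by at most $2\alpha$, and there are two cases of interest.

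- If $e_j\le-G_j-\Delta$, then $\varphi=-1$ whenever $\zeta_j\le G_j+\Delta/2$. By Lemma 1, this event has probability at least $\frac12+\Delta/8$. So $e_j$ increases by at least $\alpha(\Delta/4-\nu)\ge\alpha\Delta/5$.
- If $e_j\ge-G_j+\Delta$, then $\varphi=1$ whenever $\zeta_j\ge G_j$, which has probability $\frac12$. So $e_j$ increases by at most $\alpha\nu$.

Since $N^4\alpha\Delta/5\ge3N$, the error $e_j$ rises to $-G_j-\Delta$ within the allotted steps. From then on, it stays in

$$[-G_j-\Delta-2\alpha,\ -G_j+\Delta+2\alpha+N^4\alpha\nu].$$

Hence $|e_j+G_j|\le2\Delta$ at the end. The error never falls below its starting value, so $\beta_j\ge0$ throughout. For $j=n$ this completes the proof, because $G_n=0$.

*Part (c) enters the gap.* The decay lowers $\kappa_j$ by an amount $\approx1/K$. Now $e_j$ is within $3\Delta$ of $-G_j+1/K$. Since $G_j\ge1/K$, we get $|e_j|\le G_j-1/K+3\Delta\le G_j-1/(2K)$. ∎

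**Phase 4.** Take $N^{15}$ steps with rate $1$ on $b$.

**Proof of Theorem 2.** Measure lengths in units of $r_n$, so that $M\approx N^{13}$. By Lemma 6, $\sum_j|e_j|\le\sqrt n/N+2\Delta$. The absolute value is $1$-Lipschitz, so comparing (1) with (3) gives

$$\big|\,q_{n+1}-|\zeta_n|\,\big|\le3\Delta\qquad\text{on }[0,1].$$

The network predicts $+1$ when $q_{n+1}\le\theta$, where $\theta=b/M$. Define

$$H(\theta)=\mathbb P_+[|\zeta_n|>\theta]-\mathbb P_-[|\zeta_n|<\theta].$$

The first term vanishes for $\theta\ge R_n$, and the second vanishes for $\theta\le R_n$. So $|H|$ is the sum of the two terms. By Lemma 1(4), $H$ is non-increasing and $K$-Lipschitz, with $H(0)=1$ and $H(R_n)=0$. Moreover,

$$L_{\mathcal D}(f)\le\tfrac12|H(\theta)|+3K\Delta.\tag{6}$$

A positive example is active when $q_{n+1}>\theta-1/M$, and a negative one is active when $q_{n+1}<\theta+1/M$. Since $1/M\le\Delta$, each step of Phase 4 gives

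$$\theta\leftarrow\theta+\frac{H(\theta)+\mathrm{err}}{2M},\qquad|\mathrm{err}|\le8K\Delta+\nu\le\frac\epsilon{10}.$$

Whenever $|H(\theta)|>\epsilon/5$, the threshold moves toward $R_n$ by at least $\epsilon/(20M)$. Each step changes $H$ by at most $K/M\le\epsilon/10$. The threshold starts at $0$, and $R_n\le1<N^{15}\epsilon/(20M)$. So it reaches a point with $|H|\le\epsilon/5$, and afterwards $|H|\le3\epsilon/10$. By (6), the final error is at most $\epsilon$.

The argument requires a positive example in step (A), together with the high-probability events. These hold jointly with probability at least $\frac12-\epsilon$. The four phases take at most $N^{17}$ steps, and every listed rate is at most $2$. ∎

## B Proof of Theorem 3

**Proof.** Let $m=\lfloor n/2\rfloor$. The assumptions on $K$ imply $m\le n-2$. Draw $w_1,\dots,w_m$ independently and uniformly from $[0,2]$, and set all other $w_j$ to zero. Take the fine distribution with $\gamma=0$ and

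$$R_j=2^{-j-1}\Big(1-\frac{4j+w_j}K\Big)\quad(j<n),\qquad R_n=\frac{R_{n-1}}4.$$

For $j\le n-2$, we have $g_j=2^{-j-1}(4+w_{j+1}-w_j)/K\ge2^{-j}/K$. For $j\in\{n-1,n\}$, we have $g_j\ge\frac3{16}2^{-j}$. So the distribution is $(\frac12,K)$-regular.

Each label occupies half of every interval of $C_{n-1}$. The input is therefore uniform on $C_{n-1}$, a set of length at least $1-4n/K$.

*Item 1.* The intervals of $C_{n-1}$ have centers

$$c_{\mathbf s}=\frac12+\sum_{j=1}^{n-1}s_j(R_{j-1}-R_j),\qquad\mathbf s\in\{\pm1\}^{n-1}.$$

An example has the form $(c_{\mathbf s}+X,y)$, where $\mathbf s$ is uniform and $(X,y)$ is independent of $\mathbf s$ and of the $w_j$. Also, $|X|\le2^{-n}$ and $\mathbb Ey=0$. Extend $h$ by zero, and put $\Phi(c)=\mathbb E[yh(c+X)]\in[-1,1]$. The second moment in item 1 equals $\mathbb E[\Phi(c_{\mathbf s})\Phi(c_{\mathbf s'})]$, where $\mathbf s'$ is an independent copy of $\mathbf s$.

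With probability $1-(3/4)^m$, some $1\le j\le m$ has $s_{j+1}\ne s_j$ and $s'_{j+1}=s'_j$. Fix such $\mathbf s$, $\mathbf s'$ and $j$, and condition on all $w_i$ with $i\ne j$. The coefficient of $R_j$ in $c_{\mathbf s}$ is $s_{j+1}-s_j$. So $c_{\mathbf s'}$ is fixed, while $c_{\mathbf s}$ is uniform on an interval of length $\ell=2^{1-j}/K$.

Shifting this interval by $X$ changes the average of $h$ over it by at most $2|X|/\ell\le K2^{-n/2}$. Since $\mathbb Ey=0$, the conditional mean of $\Phi(c_{\mathbf s})$ has absolute value at most $K2^{-n/2}$. The second moment is therefore at most

$$(3/4)^m+K2^{-n/2}\le3\cdot2^{-n/5}.$$

*Item 2.* Write each query as $F(x,y)=F_0(x)+yF_1(x)$, where $|F_0|,|F_1|\le1$. Fix the algorithm's random bits, and consider the run in which every query receives the answer $\int_0^1F_0$. The queries of this run and its output $h$ do not depend on $\mathcal D$.

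The input distribution is within total variation distance $4n/K$ of the uniform distribution on $[0,1]$. So an answer is valid whenever $|\mathbb E_{\mathcal D}[yF_1(x)]|\le n/K$. By item 1 and Markov's inequality, this condition fails with probability at most $3K^22^{-n/5}\le3\cdot2^{-n/10}$. The same bound applies to $h$.

Let the oracle give these answers when they are valid, and exact answers otherwise. Except with probability $3(Q+1)2^{-n/10}$, the algorithm follows the run above and has error $\frac12-\frac12\mathbb E_{\mathcal D}[yh(x)]\ge\frac12-\frac nK$. ∎
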